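\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}^g}
\newcommand{\EN}{\mathrm{E}^g_{\mu,N}}
\newcommand{\Len}{\mathrm{L}^g}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hol}[1]{(\mathrm{H}_{#1})}

\begin{document}

\title[Sharp Rates for Minimization of Curve Length]{
Sharp Rates for Minimization of Curve Length \\
through Discrete Energy Minimization \\
in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study global minimizers of the discretized Riemannian energy among curves joining two closed subsets of $\R^D$, one of them bounded, for a metric uniformly equivalent to the Euclidean one. For polygons with $N$ pieces and the midpoint or left-endpoint rule, Kitaoka bounded the excess of the energy and of the squared length by $O(N^{-1/2})$. We determine the optimal rates.
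For piecewise polynomials of degree $k$, the $k$-point Gauss rule, and a metric of H\"older smoothness $\alpha>0$, the excess is $O(N^{-\min\{\alpha,2k\}})$, and this exponent cannot be raised. The case $k=1$ is the midpoint rule. For $C^{2k}$ metrics we compute the coefficient of $N^{-2k}$ along every convergent subsequence. For the left-endpoint rule and $C^2$ metrics, the excess is bounded by a nonincreasing summable sequence, and so it is $o(N^{-1})$. Conversely, every such sequence is eventually a lower bound for a fixed smooth metric and a suitable compact target set. Minimal geodesics are not assumed to be unique or nondegenerate.
\end{abstract}

\maketitle

\section{Introduction}

Shortest paths for a Riemannian metric are needed in image analysis, shape analysis and motion planning, and they are seldom known in closed form; see \cite{Kit} for references. A convenient way to compute them is to restrict the energy to polygons with $N$ pieces, replace the integral by a quadrature rule, and minimize. The resulting polygon is an admissible curve. Its quality is measured by the amounts by which its true energy and its true squared length exceed their minimum.

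Kitaoka \cite{Kit} proved that both amounts are $O(N^{-1/2})$ for two quadrature rules, with endpoints free to move in two closed sets, and left open whether this rate can be improved. For fixed endpoints, the rate $O(N^{-1})$ can be deduced from work of Rumpf and Wirth \cite{RW}, and for the left-endpoint rule it is contained in recent work of Jin \cite{Jin}.

In this paper, we find the optimal rates for both rules. For smooth metrics the two rules behave differently: one has order two, while the other is governed by a summability condition. We treat the first rule as the lowest member of a family of methods of arbitrary degree. For this family we obtain the optimal exponent in every H\"older class, and the leading coefficient of the error for sufficiently smooth metrics.

We first fix the notation. We write $|\cdot|$ for the Euclidean norm and for the operator norms it induces. The metric is $g_x(u,v)=u^\top H(x)v$, where $H$ is continuous and symmetric. Throughout the paper we assume that, for some $c_1,c_2>0$,
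\begin{equation}\label{eq:elliptic}
c_1|u|^2\le g_x(u,u)\le c_2|u|^2\qquad(x,u\in\R^D).
\end{equation}
For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, condition $\Hol{\alpha}$ means that $H\in C^r$ and, for all $x,y\in\R^D$,
\[
|H^{(j)}(x)|\le L_H\quad(1\le j\le r),\qquad
|H^{(r)}(x)-H^{(r)}(y)|\le L_H|x-y|^{\alpha-r}.
\]
We use the same terminology for other maps on $\R^D$. For bounded maps, $\Hol{\alpha}$ implies $\Hol{\alpha'}$ for $0<\alpha'<\alpha$, with a constant controlled by $L_H$ and the supremum norm. The metrics in \cite{Kit} are $C^\infty$ and satisfy \eqref{eq:elliptic} and the Lipschitz condition $\Hol{1}$.

The sets $X^{(0)},X^{(1)}\subset\R^D$ are always non-empty and closed, and one of them is bounded. We take them to be disjoint, since otherwise all minimizers below are constant curves. Let $\Xi$ be the set of $\gamma\in W^{1,2}([0,1];\R^D)$ with $\gamma(0)\in X^{(0)}$ and $\gamma(1)\in X^{(1)}$, and put
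\[
\E(\gamma):=\int_0^1 g_\gamma(\dot\gamma,\dot\gamma)\,dt,\qquad
\Len(\gamma):=\int_0^1 g_\gamma(\dot\gamma,\dot\gamma)^{1/2}\,dt,\qquad
d:=\inf_{\Xi}\Len>0.
\]
Then $\min_\Xi\E=d^2$. We write $\G$ for the set of minimizers of $\E$ in $\Xi$, and call them minimal geodesics.

Let $N,k\ge1$ be integers, $h=1/N$, $t_n=nh$ and $I_n=[t_n,t_{n+1}]$. Let $\Xi^N_k$ consist of the curves in $\Xi$ that are polynomials of degree at most $k$ on each cell $I_n$. Derivatives of piecewise smooth curves are always taken within the cells. A \emph{quadrature rule} is a Borel probability measure $\mu$ on $[0,1]$. We assume throughout that $\mu$ integrates exactly at least all polynomials of degree less than $q$, where
\[
q\in\{2k-1,\,2k\}.
\]
The discrete energy of $\gamma\in\Xi^N_k$ is
\[
\EN(\gamma):=h\sum_{n=0}^{N-1}\int_{[0,1]}
g_{\gamma(t_n+h\tau)}\bigl(\dot\gamma(t_n+h\tau),\dot\gamma(t_n+h\tau)\bigr)\,d\mu(\tau).
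\]
We denote by $\gamma_N$ an arbitrary global minimizer of $\EN$ in $\Xi^N_k$. One exists by Proposition~\ref{prop:existence}.

The $k$-point Gauss rule and the Lebesgue measure both allow $q=2k$. The two methods of \cite{Kit} have $k=1$. The rule called trapezoidal there evaluates the metric at the midpoint of each segment. It is $\mu=\delta_{1/2}$, with $q=2$, and we call it the midpoint rule. The left-endpoint rule is $\mu=\delta_0$, with $q=1$. In these two cases $\gamma_N$ is the curve denoted in \cite{Kit} by $\gamma^{*\mathrm{pl}}_{\mathrm{tra},N}$ and $\gamma^{*\mathrm{pl}}_{\mathrm{l},N}$, respectively.

Our basic estimate is the following.

\begin{theorem}\label{thm:rate}
Assume $\Hol{\alpha}$ for some $\alpha>0$. There is a constant $C=C(c_1,c_2,L_H,\alpha,k,d)$ such that, for all $N\ge1$,
\[
0\le\Len(\gamma_N)^2-d^2\le\E(\gamma_N)-d^2\le\frac{C}{N^{\min\{\alpha,q\}}},
\qquad
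\bigl|\EN(\gamma_N)-d^2\bigr|\le\frac{C}{N^{\min\{\alpha,q\}}}.
\]
\end{theorem}

The constant is independent of the dimension, and it depends on the two sets only through $d$. The proof rests on a priori estimates for $\gamma_N$. We bound its speed by moving cells from a slow part of the curve to a fast part, which uses no regularity of the metric. We then control its higher derivatives by testing the discrete Euler--Lagrange equation against the high Legendre modes of its velocity.

The exponent $\alpha$ cannot be improved by any choice of quadrature nodes and weights.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$, and suppose that $\mu$ is not the Lebesgue measure. There are compact sets $X^{(0)},X^{(1)}\subset\R^2$ and constants $c_1,c_2,L_H,c>0$ with the following property. For every finite or infinite sequence of integers $N_1<N_2<\cdots$ with $N_i\ge2^i$, there is a metric satisfying \eqref{eq:elliptic} and $\Hol{\alpha}$ such that $d=1$ and
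\[
\Len(\gamma_N)\ge1+cN^{-\alpha},\qquad
\EN(\gamma_N)\le1-cN^{-\alpha}\qquad(N=N_1,N_2,\ldots).
\]
If the sequence is finite, the metric is $C^\infty$.
\end{theorem}

Take $\alpha=k=1$ in these two theorems. If the constant may depend only on the quantities listed in \cite[Theorems 1.1--1.4]{Kit}, then the best rate in those theorems is exactly $N^{-1}$. For an individual smooth metric the convergence is faster. To describe it, we set
\[
\kappa_k:=\frac{(k!)^2}{(2k)!\,(2k+1)!},\qquad
\Psi(\xi_0,\ldots,\xi_k):=\frac{d^{2k}}{dt^{2k}}\Big|_{t=0}g_{p(t)}(\dot p(t),\dot p(t)),
\quad p(t)=\sum_{j=0}^k\xi_j\frac{t^j}{j!},
\]
and for $\gamma\in\G$,
\begin{align*}
A(\gamma)&:=\kappa_k\int_0^1 g_\gamma(\gamma^{(k+1)},\gamma^{(k+1)})\,dt,\\
R(\gamma)&:=\frac1{(2k)!}\Bigl(\int\tau^{2k}\,d\mu-\frac1{2k+1}\Bigr)
\int_0^1\Psi(\gamma,\dot\gamma,\ldots,\gamma^{(k)})\,dt.
\end{align*}
Here $\gamma^{(j)}$ is the ordinary derivative in $\R^D$.

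\begin{theorem}\label{thm:energy}
Let $q=2k$ and $H\in C^{2k}$; no global bound on the derivatives is required. Then $\E(\gamma_N)-d^2=O(N^{-2k})$ and
\[
\lim_{N\to\infty}N^{2k}\bigl(\EN(\gamma_N)-d^2\bigr)=\min_{\G}\,(A+R).
\]
The sequence $(\gamma_N)$ is relatively compact in $W^{1,2}$. If a subsequence converges to $\gamma$, then $\gamma$ minimizes $A+R$ over $\G$, and along this subsequence
\[
N^{2k}\bigl(\E(\gamma_N)-d^2\bigr)\longrightarrow A(\gamma).
\]
\end{theorem}

Only the normal component of $\gamma^{(k+1)}$ contributes to the length.

\begin{theorem}\label{thm:length}
Under the hypotheses of Theorem~\ref{thm:energy}, let a subsequence of $(\gamma_N)$ converge to $\gamma$. Let $\gamma^{(k+1)}_\perp$ be the component of $\gamma^{(k+1)}$ that is $g_\gamma$-orthogonal to $\dot\gamma$. Then, along this subsequence,
\[
N^{2k}\bigl(\Len(\gamma_N)^2-d^2\bigr)\longrightarrow
\kappa_k\int_0^1 g_\gamma\bigl(\gamma^{(k+1)}_\perp,\gamma^{(k+1)}_\perp\bigr)\,dt.
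\]
\end{theorem}

For the midpoint rule,
\[
A(\gamma)=\frac1{12}\int_0^1g_\gamma(\ddot\gamma,\ddot\gamma)\,dt,\qquad
R(\gamma)=-\frac1{24}\int_0^1\dot\gamma^\top H''(\gamma)[\dot\gamma,\dot\gamma]\,\dot\gamma\,dt.
\]
Thus, for every metric and every pair of sets admitted in \cite[Theorems 1.1 and 1.2]{Kit}, the rate $O(N^{-1/2})$ improves to $O(N^{-2})$. The limits for the energy and the length can be positive for every $k$; see Remark~\ref{rem:positive}.

Theorem~\ref{thm:energy} also applies to the Lebesgue measure. Hence, when $\G=\{\gamma\}$, the smallest excess energy of any curve in $\Xi^N_k$ is $A(\gamma)N^{-2k}+o(N^{-2k})$. In this case the Gauss rule loses nothing to leading order against exact integration.

To prove Theorems~\ref{thm:energy} and~\ref{thm:length}, we expand the energy around the broken geodesic through the nodes of $\gamma_N$. The second variation is coercive on short cells, and so no global nondegeneracy is needed.

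Our last theorem describes the possible rates for the left-endpoint rule.

\begin{theorem}\label{thm:left}
Let $k=1$ and $\mu=\delta_0$.
\begin{enumerate}
\item[(a)] If $H\in C^2$, then
\[
\sum_{N=1}^\infty\ \sup_{M\ge N}\bigl(\E(\gamma_M)-d^2\bigr)<\infty.
\]
In particular, $\E(\gamma_N)-d^2$ and $\Len(\gamma_N)^2-d^2$ are $o(N^{-1})$. Under $\Hol{2}$, the sum is bounded in terms of $c_1,c_2,L_H,d$.
\item[(b)] There is a $C^\infty$ metric on $\R^2$, satisfying \eqref{eq:elliptic} and every $\Hol{\alpha}$, with the following property. For each nonincreasing summable sequence $\varepsilon_N\ge0$, there are a one-point set $X^{(0)}$ and a compact set $X^{(1)}$ such that, for all large $N$,
\[
\E(\gamma_N)-d^2\ge\Len(\gamma_N)^2-d^2\ge\varepsilon_N.
\]
\end{enumerate}
\end{theorem}

For example, with a smooth metric the error can stay above $1/(N\log^2N)$ for all large $N$, but it cannot stay above $1/(N\log N)$. Part (a) is proved by bounding the error by increments of a bounded monotone function of $N$.

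Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects basic facts on minimizers. Section~\ref{sec:lower} constructs the metrics of Theorem~\ref{thm:lower}. Theorems~\ref{thm:rate}, \ref{thm:energy} and~\ref{thm:left} are proved in Sections~\ref{sec:rate}, \ref{sec:energy} and~\ref{sec:left}, respectively. Section~\ref{sec:length} passes from the energy to the length and proves Theorem~\ref{thm:length}.

\section{Related work}\label{sec:related}

\subsection*{Discrete geodesics}
The set-to-set problem and the error quantities studied here are taken from \cite{Kit}. For fixed endpoints, Rumpf and Wirth proved an $O(N^{-1})$ estimate for the discrete minimum and an $O(N^{-1})$ bound on the distance between consecutive nodes \cite[Theorems 4.5 and 4.6]{RW}. Inserting the second bound into the cellwise estimates of \cite{Kit} gives first order for the interpolated curve. The case $\alpha=k=1$ of Theorem~\ref{thm:rate} should therefore be regarded as essentially known. Proposition~\ref{prop:speed} is a version of their equidistribution theorem that holds in every degree and needs no consistency estimate. Beutler, Hartwig, Rumpf and Wirth \cite{BHRW} prove Mosco convergence of related schemes on spaces of Sobolev curves, and observe quadratic convergence of discrete geodesics numerically.

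\subsection*{Minimum action methods}
For the Freidlin--Wentzell action with multiplicative noise, Hong, Jin and Sheng \cite{HJS} obtained order $1/2$ for the discrete minimum. Jin \cite[Lemma 4.1 and Theorem 4.3]{Jin} raised the order to $1$, both for the minimum and for the action of the interpolant, with $C^1$ coefficients and fixed endpoints. Without drift, this scheme is the left-endpoint rule. For $C^2$ coefficients and a unique minimizer, Jin also identifies the first-order bias of the discrete minimum, and shows that it can be nonzero. Theorem~\ref{thm:left} shows that, for $C^2$ metrics, the true energy of the interpolant nevertheless always converges faster than first order.

\subsection*{Galerkin variational integrators}
Polynomial trial curves combined with quadrature define the Galerkin variational integrators \cite{MW,HL}. Ober-Bl\"obaum and Vermeeren \cite[Theorem 4]{OV} showed that the one-step method has order $\min\{2k,q\}$ for smooth Lagrangians, assuming that critical curves minimize their actions. The exponent $2k$ is thus the one predicted by that theory. Our proof of Theorem~\ref{thm:rate} uses the same cancellation of the first variation and the same two-sided comparison of minima. What we add is uniform control of global discrete minimizers under the H\"older regularity that Theorem~\ref{thm:lower} shows to be optimal.

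\subsection*{Other techniques}
The selection of limits by the next term of the energy is the principle of development by $\Gamma$-convergence \cite{AB}. Oscillating functions adapted to the nodes are the classical source of lower bounds for quadrature; see \cite{Nov}. Our use of a monotone parameter in Section~\ref{sec:left} is in the spirit of Struwe's monotonicity argument \cite{Str}. Table~\ref{tab:comparison} compares the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{4cm}|p{4.3cm}|p{4.6cm}|}
\hline
Setting & Earlier work & Present paper\\ \hline
Midpoint rule, smooth metric & $O(N^{-1/2})$ in \cite{Kit}; $O(N^{-1})$ via \cite{RW} & $O(N^{-2})$, with the leading coefficient\\ \hline
Left-endpoint rule, smooth metric & $O(N^{-1/2})$ in \cite{Kit}; $O(N^{-1})$ in \cite{Jin} & nonincreasing summable majorant; optimal\\ \hline
Both rules, uniformly under $\Hol{1}$ & $O(N^{-1/2})$ in \cite{Kit}; $O(N^{-1})$ via \cite{RW} & $N^{-1}$ is optimal\\ \hline
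Degree $k$, Gauss rule & order $2k$ of the integrator for smooth data \cite{OV} & $O(N^{-\min\{\alpha,2k\}})$ under $\Hol{\alpha}$; optimal\\ \hline
\end{tabular}
\caption{Bounds for the excess energy and squared length.}
\label{tab:comparison}
\end{table}

\section{Minimal geodesics and discrete minimizers}\label{sec:prelim}

We recall some standard facts; see, for example, \cite{BGH}. The direct method gives a minimizer of $\E$ in $\Xi$. Every curve satisfies $(\Len)^2\le\E$, with equality exactly when its $g$-speed is constant almost everywhere, and every curve has a constant-speed reparametrization. Hence $\min_\Xi\E=d^2$, and each $\gamma\in\G$ has constant $g$-speed $d$. By density, $d$ is also the infimum of the length over the piecewise $C^1$ curves used in \cite{Kit}. The same facts apply to curves with fixed endpoints on any compact interval.

If $H\in C^1$, a curve $\sigma$ minimizing the energy on an interval $I$ with fixed endpoints satisfies
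\begin{equation}\label{eq:first-variation}
\int_I\bigl(2g_\sigma(\dot\sigma,\dot e)+\dot\sigma^\top H'(\sigma)[e]\,\dot\sigma\bigr)\,dt=0
\end{equation}
for all $e\in C^1(I;\R^D)$ vanishing on $\partial I$. It is therefore a $C^2$ solution of the geodesic equation
\begin{equation}\label{eq:geodesic}
\ddot\sigma=-\Gamma(\sigma)(\dot\sigma,\dot\sigma),\qquad
g_x\bigl(\Gamma(x)(u,u),z\bigr)=z^\top H'(x)[u]\,u-\tfrac12u^\top H'(x)[z]\,u.
\end{equation}
The map $\Gamma$ is bilinear in $H^{-1}$ and $H'$. Under $\Hol{\alpha}$ with $\alpha>1$, it is bounded and satisfies $\Hol{\alpha-1}$, with constants depending only on $c_1,c_2,L_H,\alpha$.

\begin{lemma}\label{lem:second-variation}
Assume $\Hol{\alpha}$ with $\alpha>1$. Let $\sigma$ minimize the energy on $I=I_n$ with fixed endpoints, let $e\in C^1(I;\R^D)$ vanish on $\partial I$, and suppose that $|\dot\sigma|,|\dot e|\le K$. Then
\[
\Bigl|\int_I\bigl(g_{\sigma+e}(\dot\sigma+\dot e,\dot\sigma+\dot e)-g_\sigma(\dot\sigma,\dot\sigma)-g_\sigma(\dot e,\dot e)\bigr)dt\Bigr|
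\le C\int_I\bigl(h|\dot e|^2+|e|^{\min\{\alpha,2\}}\bigr)dt,
\]
where $C=C(L_H,K)$.
\end{lemma}

\begin{proof}
After subtracting the integrand of \eqref{eq:first-variation}, the integrand on the left becomes
\[
\dot\sigma^\top\bigl(H(\sigma+e)-H(\sigma)-H'(\sigma)[e]\bigr)\dot\sigma
+(2\dot\sigma+\dot e)^\top\bigl(H(\sigma+e)-H(\sigma)\bigr)\dot e.
\]
The two terms are bounded by $C|e|^{\min\{\alpha,2\}}$ and $C|e||\dot e|$. It remains to use $\|e\|_{L^2(I)}\le h\|\dot e\|_{L^2(I)}$.
\end{proof}

For a function $f$ on $I_n$, write $\langle f\rangle_n:=\int f(t_n+h\tau)\,d\mu(\tau)$. If $\sigma\in\Xi^N_k$, a quadratic form in $\dot\sigma$ with constant coefficients has degree at most $2k-2<q$ on $I_n$, and so it is integrated exactly. Since $\mu$ is positive,
\begin{equation}\label{eq:cell}
c_1\int_{I_n}|\dot\sigma|^2dt\le h\,\langle g_\sigma(\dot\sigma,\dot\sigma)\rangle_n\le c_2\int_{I_n}|\dot\sigma|^2dt.
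\end{equation}

\begin{proposition}\label{prop:existence}
Let $\ell$ be the Euclidean distance between $X^{(0)}$ and $X^{(1)}$, and put $B:=c_2\ell^2/c_1\le c_2d^2/c_1^2$.
\begin{enumerate}
\item[(a)] Discrete minimizers exist. Every discrete minimizer and every minimal geodesic satisfies $\int_0^1|\dot\gamma|^2dt\le B$.
\item[(b)] Let $H\in C^m$ with $m\ge1$. There is a $C^m$ metric satisfying \eqref{eq:elliptic} that is constant outside a compact set, has the same minimal geodesics and discrete minimizers as $g$, and equals $g$ near all of them. In particular, it satisfies $\Hol{m}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the affine curve joining a closest pair of points, both energies are at most $c_2\ell^2$. By \eqref{eq:elliptic} and \eqref{eq:cell}, any curve whose energy or discrete energy is at most $c_2\ell^2$ satisfies $\int|\dot\gamma|^2\le B$. Such a curve stays in the compact set $\Omega$ of points within distance $\sqrt B$ of the bounded endpoint set. The corresponding sublevel set of the continuous function $\EN$ is non-empty, closed and bounded in a finite-dimensional space. This proves (a).

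For (b), use $\chi H+(1-\chi)c_1\mathrm{Id}$, where $\chi\in C_c^\infty(\R^D;[0,1])$ equals $1$ near $\Omega$. The minimizers for both metrics lie in $\Omega$, where the metrics agree.
\end{proof}

\section{H\"older metrics and numerical integration}\label{sec:lower}

In this section, we prove Theorem~\ref{thm:lower}. The metric has a sequence of horizontal strips. Travelling along the middle of the $i$th strip is slightly longer than the optimal route, but the quadrature rule with $N_i$ cells makes it look shorter.

\subsection{Construction of the metric}
The image of $\mu$ on $\R/\mathbb Z$ is not the uniform measure, so some real trigonometric polynomial has different integrals for the two measures. Scaling it and adding a constant, we obtain a smooth $1$-periodic function $\psi$ with
\[
\int\psi\,d\mu=-1,\qquad\int_0^1\psi(\tau)\,d\tau=1.
\]
Put $M:=\max|\psi|\ge1$ and $\theta:=\max\{1/2,2^{-\alpha/2}\}$, and fix $0<\epsilon<\theta^{1/2}-\theta$. Choose a smooth function $0\le\chi\le1$ that has compact support in $(\theta^{1/2},\theta^{-1/2})$ and equals $1$ on $[1-\epsilon,1+\epsilon]$. Fix $\delta>0$ with $\delta M^2\le1/2$ and $2\delta M\le\epsilon^2$. Let
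\[
Y:=\{0\}\cup\{\theta^i\mid i\ge1\},\qquad X^{(0)}:=\{0\}\times Y,\qquad X^{(1)}:=\{1\}\times Y.
\]
Given the sequence $(N_i)$, define
\[
w_i(x,y):=N_i^{-\alpha}\psi(N_ix)\chi(\theta^{-i}y),\qquad
a:=1+\delta\sum_iw_i,\qquad g:=a^2dx^2+dy^2.
\]
The functions $w_i$ are supported in the disjoint strips $U_i:=\{\theta^{i+1/2}<y<\theta^{i-1/2}\}$. Hence $1/2\le a\le3/2$, and \eqref{eq:elliptic} holds.

Since $\theta^{-i}\le N_i$, we have $|w_i^{(j)}|\le C_jN_i^{j-\alpha}$ for every $j$. With $r=\lceil\alpha\rceil-1$, the sum therefore converges in $C^r$. Moreover,
\[
|w_i^{(r)}(z)-w_i^{(r)}(z')|\le CN_i^{r-\alpha}\min\{1,N_i|z-z'|\}\le C|z-z'|^{\alpha-r},
\]
and at most two terms contribute for a given pair $z,z'$. Thus $\Hol{\alpha}$ holds with $L_H$ independent of the sequence. A finite sum is smooth.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:strip}
Let $\mathcal E$ be either $\E$ on $\Xi$ or $\EN$ on $\Xi^N_k$. If $\mathcal E(\sigma)<1$, then for some index $i$,
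\[
\mathcal E(\sigma)\ge1-2\delta MN_i^{-\alpha},\qquad\Len(\sigma)\ge1+\delta N_i^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Write $\sigma=(x,y)$. We have $\int\dot x^2\ge1$, and in the discrete case $\dot x^2$ and $\dot y^2$ are integrated exactly. So $a$ is not identically $1$ along $\sigma$, and there is a least index $i$ of the sequence such that $\sigma$ meets $U_i$. Along $\sigma$ we have $a^2\ge1-2\delta MN_i^{-\alpha}>0$, and hence
\[
1>\mathcal E(\sigma)\ge1-2\delta MN_i^{-\alpha}+\int_0^1\dot y^2dt.
\]
This gives the first inequality. It also shows that the oscillation of $y$ is at most $\epsilon N_i^{-\alpha/2}\le\epsilon\theta^i$.

Every point of $Y$ other than $\theta^i$ has distance greater than $\epsilon\theta^i$ from $(\theta^{i+1/2},\theta^{i-1/2})$. Therefore $y(0)=\theta^i$, and $\chi(\theta^{-i}y)=1$ along the whole curve. Consequently,
\[
\Len(\sigma)\ge\int_0^1\bigl(1+\delta N_i^{-\alpha}\psi(N_ix(t))\bigr)\dot x(t)\,dt=1+\delta N_i^{-\alpha}.\qedhere
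\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $(\Len)^2\le\E$, Lemma~\ref{lem:strip} excludes $\E(\sigma)<1$. The curve $t\mapsto(t,0)$ has energy $1$, so $d=1$.

Let $N=N_j$. Comparison with $t\mapsto(t,\theta^j)$ gives
\[
\EN(\gamma_N)\le\int(1+\delta N^{-\alpha}\psi)^2d\mu
\le1-2\delta N^{-\alpha}+\delta^2M^2N^{-2\alpha}\le1-\delta N^{-\alpha}.
\]
Apply Lemma~\ref{lem:strip} to $\gamma_N$. Its first inequality gives $N_i^{-\alpha}\ge N^{-\alpha}/(2M)$, and its second then proves the theorem with $c=\delta/(2M)$.
\end{proof}

\section{Approximation of the energy minimization problem via quadrature rules}\label{sec:rate}

In this section, we prove Theorem~\ref{thm:rate}. Replacing $\alpha$ by $\min\{\alpha,q\}$, we assume $\Hol{\alpha}$ with $\alpha\le q$. All constants depend only on $c_1,c_2,L_H,\alpha,k,d$ and on the bounds assumed in the statement at hand. We set up a calculus of expansions on one cell, and apply it first to discrete minimizers and then to minimal geodesics.

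\subsection{Taylor-type estimates}
Let $\Pi_j$ be the $L^2(I_n)$-orthogonal projection onto polynomials of degree at most $j$. Expansion in Legendre polynomials gives, for $\R^D$-valued $f$ and $p$ with $\deg p\le j$,
\begin{equation}\label{eq:inverse}
\|\Pi_jf\|_{L^\infty(I_n)}\le C_j\|f\|_{L^\infty(I_n)},\qquad
\|p^{(i)}\|_{L^\infty(I_n)}\le C_jh^{-i-1/2}\|p\|_{L^2(I_n)}.
\end{equation}
For $s\ge0$ and a function $f$ on $I_n$ with values in a normed space, we write $f\in T^s$ if
\[
f(t_n+t)=\sum_{0\le i<s}f_it^i+\rho(t),\qquad|f_i|\le C,\qquad|\rho(t)|\le Ch^s\quad(0\le t\le h).
\]
The constant must be uniform in $N$ and $n$, as above. We call the sum the polynomial part of $f$. Thus $f\in T^0$ means that $f$ is bounded. A polynomial in $t-t_n$ with bounded degree and bounded coefficients belongs to every $T^s$.

\begin{lemma}\label{lem:taylor}
The following statements hold.
\begin{enumerate}
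\item[(a)] $T^s\subset T^{s'}$ for $s'\le s$. Sums and bounded multilinear maps preserve $T^s$. If $\dot f\in T^s$, then $f-f(t_n)\in T^{s+1}$.
\item[(b)] If $\dot\sigma\in T^j$, $0<s\le j+1$, and $\Phi$ is bounded and satisfies $\Hol{s}$, then $\Phi\circ\sigma\in T^s$.
\item[(c)] If $f\in T^s$ is $\R^D$-valued, then $\Pi_jf\in T^s$ and $|f-\Pi_jf|\le Ch^{\min\{s,j+1\}}$. If also $j\le s$, then $\Pi_jf$ has bounded coefficients as a polynomial in $t-t_n$.
\item[(d)] If $f\in T^s$ and $s\le q$, then $\bigl|\langle f\rangle_n-h^{-1}\int_{I_n}f\bigr|\le Ch^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by multiplying or integrating the expansions and using $t^i\le h^s$ for $i\ge s$.

For (b), expand $\Phi$ at $\sigma(t_n)$ to degree $\lceil s\rceil-1$. The remainder is at most $C|\sigma-\sigma(t_n)|^s\le Ch^s$. The other terms belong to $T^s$ by (a).

For (c), write $f=p+\rho$ using the expansion of order $s'=\min\{s,j+1\}$. Then $\deg p\le j$, so
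\[
\Pi_jf=p+\Pi_j\rho,\qquad f-\Pi_jf=\rho-\Pi_j\rho,\qquad|\Pi_j\rho|\le Ch^{s'}.
\]
This gives the error bound, and also $\Pi_jf\in T^s$ when $s<j$. If $j\le s$, then $s'\ge j$, and \eqref{eq:inverse} shows that $\Pi_j\rho$ has bounded coefficients. So does $\Pi_jf$, which therefore belongs to $T^s$.

In (d), the polynomial part is integrated exactly.
\end{proof}

\subsection{Error between the energy and the discrete energy}

\begin{proposition}\label{prop:quadrature}
Let $\sigma\in\Xi^N_k$ satisfy $|\dot\sigma|\le C$. If $\alpha>1$, assume also that $\dot\sigma\in T^\alpha$ on each cell. Then $|\EN(\sigma)-\E(\sigma)|\le Ch^\alpha$.
\end{proposition}

\begin{proof}
If $\alpha\le1$, then $g_\sigma(\dot\sigma,\dot\sigma)=g_{\sigma(t_n)}(\dot\sigma,\dot\sigma)+O(h^\alpha)$ on $I_n$, and the first term is integrated exactly. If $\alpha>1$, then $g_\sigma(\dot\sigma,\dot\sigma)\in T^\alpha$ by Lemma~\ref{lem:taylor}(a),(b), and part (d) applies. In both cases each cell contributes $O(h^{\alpha+1})$.
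\end{proof}

\subsection{A priori estimates for discrete minimizers}

\begin{proposition}\label{prop:speed}
We have $|\dot\gamma_N|\le C(c_1,c_2,k)\,d$.
\end{proposition}

\begin{proof}
Fix a cell $I_n$ and put $W:=\int_{I_n}|\dot\gamma_N|^2$ and $m:=\lceil2c_2/c_1\rceil$. By \eqref{eq:inverse}, it suffices to prove $W\le C(c_1,c_2)Bh$. If $N<4m$, then $W\le B\le4mBh$ by Proposition~\ref{prop:existence}.

Let $N\ge4m$. Form $\lfloor N/m\rfloor$ non-overlapping blocks of $m$ consecutive cells. At least $N/m-2\ge N/(2m)$ of them do not contain $I_n$. One of these blocks, $J$, satisfies $\int_J|\dot\gamma_N|^2\le2mBh$. The increments $\Delta_J$ and $\Delta_n$ of $\gamma_N$ over $J$ and $I_n$ then obey
\[
|\Delta_J|^2\le2m^2Bh^2,\qquad|\Delta_n|^2\le hW.
\]
Replace the arc over $J$ by its chord, traversed affinely in time $h$. Replace the arc over $I_n$ by its chord, traversed affinely in time $mh$. Keep all other pieces, translating them in time where necessary. The number of cells and the endpoints are unchanged, so the new curve lies in $\Xi^N_k$.

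The retained pieces keep their discrete energy. By \eqref{eq:cell}, the removed pieces had discrete energy at least $c_1W$. Minimality therefore gives
\[
c_1W\le\frac{c_2|\Delta_n|^2}{mh}+\frac{c_2|\Delta_J|^2}{h}\le\frac{c_1}{2}W+2c_2m^2Bh.
\]
Hence $W\le4(c_2/c_1)m^2Bh$.
\end{proof}

\begin{proposition}\label{prop:regularity}
If $\alpha>1$, then $\dot\gamma_N\in T^\alpha$ on each cell.
\end{proposition}

\begin{proof}
Fix $I_n$ and put $v:=\dot\gamma_N$. By Proposition~\ref{prop:speed}, $v\in T^0$. Suppose that $v\in T^j$ for an integer $0\le j<\alpha$, and let $s:=\min\{j+1,\alpha\}\ge1$. It suffices to show that $v\in T^s$.

Write $v=u+w$ with $u:=\Pi_jv$. By Lemma~\ref{lem:taylor}(c), $u$ has bounded coefficients, so it is enough to prove $|w|\le Ch^s$. If $j\ge k-1$, then $w=0$. Assume that $j\le k-2$, and put
\[
\phi(t):=\int_{t_n}^tw,\qquad\omega^2:=\frac1h\int_{I_n}|w|^2=\langle|w|^2\rangle_n.
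\]
The polynomial $w$ is orthogonal in $L^2(I_n)$ to polynomials of degree at most $j$. Hence $\phi$ vanishes at both ends of $I_n$. Integration by parts shows that $\phi$ is orthogonal to polynomials of degree at most $j-1$. Also $|\phi|\le h\omega$.

Extended by zero, $\phi$ is an admissible variation of $\gamma_N$. Define $b$ by $b\cdot z=v^\top H'(\gamma_N)[z]\,v$ for $z\in\R^D$. Stationarity gives
\begin{equation}\label{eq:test}
2\langle w^\top H(\gamma_N)w\rangle_n=-2\langle w\cdot H(\gamma_N)u\rangle_n-\langle b\cdot\phi\rangle_n.
\end{equation}
By Lemma~\ref{lem:taylor}(a),(b), we have $H(\gamma_N)u\in T^s$ and $b\in T^{s-1}$; for $s=1$ the second statement only says that $b$ is bounded. Their polynomial parts have degrees at most $j$ and $j-1$. The products of these parts with $w$ and $\phi$, respectively, have degree at most $j+k-1<q$. They are integrated exactly, and their integrals vanish by orthogonality. Only the remainders contribute to the right side of \eqref{eq:test}, and so
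\[
2c_1\omega^2\le Ch^s\omega+Ch^{s-1}\cdot h\omega.
\]
Thus $\omega\le Ch^s$, and \eqref{eq:inverse} gives $|w|\le Ch^s$.
\end{proof}

\subsection{A priori estimates for minimal geodesics}
For $\gamma\in\Xi$, let $P_N\gamma$ be the curve that starts at $\gamma(0)$ and has velocity $\Pi_{k-1}\dot\gamma$ on each cell. It agrees with $\gamma$ at all nodes, so $P_N\gamma\in\Xi^N_k$.

\begin{proposition}\label{prop:projection}
Let $\gamma\in\G$ and $\eta:=P_N\gamma$. Then $\eta$ satisfies the hypotheses of Proposition~\ref{prop:quadrature}, and $\E(\eta)\le d^2+Ch^\alpha$. If $\alpha>1$, then also $|\dot\eta-\dot\gamma|\le Ch^{\min\{\alpha,k\}}$.
\end{proposition}

\begin{proof}
We have $|\dot\gamma|\le c_1^{-1/2}d$ almost everywhere, and so $|\dot\eta|\le C$.

Let $\alpha\le1$. The projection $\Pi_{k-1}$ is orthogonal for any constant inner product on $\R^D$. Hence
\[
\int_{I_n}g_{\gamma(t_n)}(\dot\eta,\dot\eta)\,dt\le\int_{I_n}g_{\gamma(t_n)}(\dot\gamma,\dot\gamma)\,dt.
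\]
Both $H(\eta)$ and $H(\gamma)$ differ from $H(\gamma(t_n))$ by $O(h^\alpha)$ on $I_n$. Summing over the cells gives the claim.

Let $\alpha>1$. Suppose that $\dot\gamma\in T^j$ for an integer $0\le j<\alpha$, and put $s=\min\{j+1,\alpha\}$. By \eqref{eq:geodesic} and Lemma~\ref{lem:taylor}, $\ddot\gamma\in T^{s-1}$, and thus $\dot\gamma\in T^s$. By induction, $\dot\gamma\in T^\alpha$. Lemma~\ref{lem:taylor}(c) now gives $\dot\eta\in T^\alpha$. It also shows that $e:=\eta-\gamma$ satisfies $|\dot e|\le Ch^{\beta}$ and $|e|\le Ch^{\beta+1}$, where $\beta:=\min\{\alpha,k\}$. By Lemma~\ref{lem:second-variation},
\[
\E(\eta)-d^2\le C\bigl(h^{2\beta}+h^{(\beta+1)\min\{\alpha,2\}}\bigr).
\]
Both exponents are at least $\alpha$, because $\alpha\le2k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Choose $\gamma\in\G$ and put $\eta=P_N\gamma$. By Propositions~\ref{prop:speed}, \ref{prop:regularity} and~\ref{prop:projection}, Proposition~\ref{prop:quadrature} applies to both $\gamma_N$ and $\eta$. Therefore
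\begin{align*}
d^2\le\Len(\gamma_N)^2\le\E(\gamma_N)
&\le\EN(\gamma_N)+Ch^\alpha\le\EN(\eta)+Ch^\alpha\\
&\le\E(\eta)+2Ch^\alpha\le d^2+3Ch^\alpha.
\end{align*}
This chain contains all the asserted inequalities.
\end{proof}

\section{Leading term of the energy error}\label{sec:energy}

In this section, we prove Theorem~\ref{thm:energy}. Let $q=2k$ and $H\in C^{2k}$. By Proposition~\ref{prop:existence}(b), we may assume that $H$ is constant outside a compact set, so that Section~\ref{sec:rate} applies with $\alpha=2k$. Constants may now depend on the metric and on the two sets.

Let $\pi(\tau)$ be the component of $\tau^k/k!$ that is orthogonal in $L^2(0,1)$ to polynomials of degree less than $k$. It equals $k!/(2k)!$ times the shifted Legendre polynomial of degree $k$, whose squared norm is $1/(2k+1)$. Hence $\int_0^1\pi^2=\kappa_k$. We extend $\pi$ periodically from $[0,1)$. For continuous $f$,
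\begin{equation}\label{eq:average}
\int_0^1\pi(Nt)^2f(t)\,dt\longrightarrow\kappa_k\int_0^1f(t)\,dt.
\end{equation}

\subsection{Expansion around a broken geodesic}
Given $\sigma_N\in\Xi^N_k$, choose a curve $\hat\sigma_N$ that agrees with $\sigma_N$ at the nodes and minimizes the energy on each cell. Define
\[
e_N:=\sigma_N-\hat\sigma_N,\qquad
y_N:=\dot{\hat\sigma}_N-\Pi_{k-1}\dot{\hat\sigma}_N,\qquad
z_N:=\dot\sigma_N-\Pi_{k-1}\dot{\hat\sigma}_N,
\]
so that $\dot e_N=z_N-y_N$. We also put
\[
Z_N:=\int_0^1g_{\hat\sigma_N}(z_N,z_N)\,dt+\bigl(\E(\hat\sigma_N)-d^2\bigr).
\]
Both summands are nonnegative.

\begin{proposition}\label{prop:expansion}
Suppose that, along a subsequence, $\sigma_N\to\gamma\in\G$ in $W^{1,2}$, the derivatives of $\sigma_N$ of orders $1,\ldots,k$ are uniformly bounded, and $\E(\sigma_N)-d^2=O(h^{2k})$. Then, along this subsequence,
\begin{gather}
\|y_N\|_{L^\infty}=O(h^k),\qquad
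\bigl\|y_N-h^k\pi(N\,\cdot)\gamma^{(k+1)}\bigr\|_{L^2}=o(h^k),\label{eq:y}\\
\E(\sigma_N)-d^2=h^{2k}A(\gamma)+Z_N+o(h^{2k}),\label{eq:expand-energy}\\
\EN(\sigma_N)-\E(\sigma_N)=h^{2k}R(\gamma)+o(h^{2k}).\label{eq:expand-quadrature}
\end{gather}
\end{proposition}

\begin{proof}
Step 1: On each cell, $\hat\sigma_N$ has constant $g$-speed, which is at most the largest $g$-speed of $\sigma_N$. So Lemma~\ref{lem:second-variation} applies. With $\|e_N\|_{L^2}\le h\|\dot e_N\|_{L^2}$, it gives
\begin{equation}\label{eq:split}
\E(\sigma_N)-d^2=(1+O(h))\int_0^1g_{\hat\sigma_N}(\dot e_N,\dot e_N)\,dt+\bigl(\E(\hat\sigma_N)-d^2\bigr).
\end{equation}
The last bracket is nonnegative. Hence $\|\dot e_N\|_{L^2}=O(h^k)$, and $\hat\sigma_N\to\gamma$ in $W^{1,2}$.

Step 2: Differentiating \eqref{eq:geodesic} shows that, for $j\le2k+1$, the $j$th derivative of a geodesic is a continuous function of its position and velocity. Since $k+2\le2k+1$, the derivatives $\hat\sigma_N^{(j)}$ with $j\le k+2$ are uniformly bounded and converge to $\gamma^{(j)}$ in $L^2$. Apply $1-\Pi_{k-1}$ to the Taylor expansion of $\dot{\hat\sigma}_N$ of degree $k$ on each cell. This gives, away from the nodes,
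\[
y_N(t)=h^k\pi(Nt)\,\hat\sigma_N^{(k+1)}(t)+O(h^{k+1}),
\]
and \eqref{eq:y} follows.

Step 3: By Steps 1 and 2, $\|z_N\|_{L^2}=O(h^k)$. On each cell $z_N$ has degree less than $k$, so it is orthogonal to $y_N$ for any constant metric. Freezing the metric on each cell, we obtain
\[
\int_0^1g_{\hat\sigma_N}(z_N,y_N)\,dt=O(h^{2k+1}).
\]
By \eqref{eq:y} and \eqref{eq:average}, $\int_0^1g_{\hat\sigma_N}(y_N,y_N)\,dt=h^{2k}A(\gamma)+o(h^{2k})$. Substituting $\dot e_N=z_N-y_N$ into \eqref{eq:split} proves \eqref{eq:expand-energy}.

Step 4: On each cell, let $p_N$ be the Taylor polynomial of $\dot{\hat\sigma}_N$ at $t_n$ of degree $k-1$. For $1\le j\le k$ we have $|\hat\sigma_N^{(j)}-p_N^{(j-1)}|\le Ch^{k+1-j}$. In particular, Step 1 gives $\|\dot\sigma_N-p_N\|_{L^2}=O(h^k)$. Applying \eqref{eq:inverse} on each cell and summing, we get
\[
\|\sigma_N^{(j)}-p_N^{(j-1)}\|_{L^2}=O(h^{k+1-j}).
\]
By Step 2, it follows that $\sigma_N^{(j)}\to\gamma^{(j)}$ in $L^2$ for $0\le j\le k$.

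Step 5: On each cell, $f:=g_{\sigma_N}(\dot\sigma_N,\dot\sigma_N)$ satisfies $f^{(2k)}=\Psi(\sigma_N,\ldots,\sigma_N^{(k)})$. The argument of the continuous function $\Psi$ stays in a fixed compact set and varies by $O(h)$ on a cell. Hence the oscillation of $f^{(2k)}$ on a cell is $o(1)$, uniformly in $n$. Taylor's formula and the exactness of $\mu$ below degree $2k$ give
\[
h\langle f\rangle_n-\int_{I_n}f\,dt
=\frac{h^{2k}}{(2k)!}\Bigl(\int\tau^{2k}d\mu-\frac1{2k+1}\Bigr)\int_{I_n}f^{(2k)}dt+o(h^{2k+1}).
\]
Sum over $n$. Step 4 and bounded convergence yield \eqref{eq:expand-quadrature}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}}

\begin{proof}
Theorem~\ref{thm:rate} gives $\E(\gamma_N)-d^2=O(h^{2k})$. By Proposition~\ref{prop:existence}, any subsequence of $(\gamma_N)$ has a further subsequence converging uniformly, and weakly in $W^{1,2}$, to some $\gamma\in\Xi$. Along it,
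\[
\int_0^1g_\gamma(\dot\gamma_N,\dot\gamma_N)\,dt=\E(\gamma_N)+o(1)\longrightarrow d^2\le\E(\gamma).
\]
Consider $L^2$ with the inner product $\int g_\gamma(\cdot,\cdot)\,dt$. Weak lower semicontinuity of its norm gives $\E(\gamma)=d^2$. The norms then converge, so the convergence is strong. Thus $(\gamma_N)$ is relatively compact in $W^{1,2}$, and its limit points lie in $\G$.

Fix any subsequence converging to a curve $\gamma$. By Proposition~\ref{prop:regularity} and Lemma~\ref{lem:taylor}(c) with $j=k-1$, all derivatives of $\gamma_N$ are uniformly bounded. So Proposition~\ref{prop:expansion} applies to $\sigma_N=\gamma_N$ and gives
\begin{equation}\label{eq:minimum}
\EN(\gamma_N)-d^2=h^{2k}(A+R)(\gamma)+Z_N+o(h^{2k}).
\end{equation}
Let $\zeta\in\G$. By Proposition~\ref{prop:projection} and Lemma~\ref{lem:taylor}(c), Proposition~\ref{prop:expansion} also applies to $P_N\zeta$. For this sequence we may take $\zeta$ itself as the broken geodesic, and then the term corresponding to $Z_N$ vanishes. Hence
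\[
\EN(P_N\zeta)-d^2=h^{2k}(A+R)(\zeta)+o(h^{2k}).
\]
Minimality of $\gamma_N$ now yields
\[
(A+R)(\gamma)+\limsup N^{2k}Z_N\le(A+R)(\zeta).
\]
Since $Z_N\ge0$, the curve $\gamma$ minimizes $A+R$ over $\G$. The choice $\zeta=\gamma$ gives
\begin{equation}\label{eq:Z}
Z_N=o(h^{2k}).
\end{equation}
By \eqref{eq:expand-energy} and \eqref{eq:minimum}, both asserted limits hold along the subsequence. The value $\min_\G(A+R)$ does not depend on the subsequence, so the limit for the discrete minimum holds along the full sequence.
\end{proof}

\section{Approximation of the energy minimization problem via the left-endpoint rule}\label{sec:left}

In this section, we prove Theorem~\ref{thm:left}. Let $k=1$ and $\mu=\delta_0$, so that $P_N\sigma$ is the polygon inscribed in $\sigma$. For part (a), Proposition~\ref{prop:existence}(b) allows us to assume $\Hol{2}$. In the proof of that part, constants depend only on $c_1,c_2,L_H,d$.

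\subsection{A class of curves common to all grids}
For $K>0$, let $\Xi_K$ be the set of $\sigma\in\Xi\cap W^{2,\infty}$ with $|\dot\sigma|,|\ddot\sigma|\le K$ almost everywhere. Put
\[
F(\sigma):=-\frac12\int_0^1\dot\sigma^\top H'(\sigma)[\dot\sigma]\,\dot\sigma\,dt.
\]

\begin{proposition}\label{prop:common}
There is $K=K(c_1,c_2,L_H,d)$ such that $\G\subset\Xi_K$ and every $\gamma_N$ equals $P_N\sigma_N$ for some $\sigma_N\in\Xi_K$. Uniformly for $\sigma\in\Xi_K$,
\begin{equation}\label{eq:left-expansion}
\E(P_N\sigma)=\E(\sigma)+O(h^2),\qquad
\EN(P_N\sigma)=\E(\sigma)+hF(\sigma)+O(h^2).
\end{equation}
\end{proposition}

\begin{proof}
Minimal geodesics have bounded first and second derivatives by \eqref{eq:geodesic}. Let $x_n=\gamma_N(t_n)$, and let $v_n$ be the velocity of $\gamma_N$ on $I_n$. Stationarity at an interior node gives, for all $z\in\R^D$,
\[
2z^\top\bigl(H(x_n)v_n-H(x_{n-1})v_{n-1}\bigr)=h\,v_n^\top H'(x_n)[z]\,v_n.
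\]
By Proposition~\ref{prop:speed}, $|v_n|\le C$ and $|H(x_n)-H(x_{n-1})|\le Ch$. Hence $|v_n-v_{n-1}|\le Ch$. Set $v_N:=v_{N-1}$ and
\[
\sigma_N(t_n+h\tau):=x_n+h\tau v_n+h\tau^2(\tau-1)(v_{n+1}-v_n)\qquad(0\le\tau\le1).
\]
This curve has position $x_n$ and velocity $v_n$ at $t_n$. It is therefore $C^1$, with bounded first and second derivatives. This proves the first assertion.

Let $\sigma\in\Xi_K$, $\eta=P_N\sigma$ and $e=\eta-\sigma$. Then $|\dot e|\le Ch$ and $|e|\le Ch^2$, so
\[
\E(\eta)-\E(\sigma)=2\int_0^1H(\sigma)\dot\sigma\cdot\dot e\,dt+O(h^2).
\]
The function $H(\sigma)\dot\sigma$ has a bounded derivative, and $e(0)=e(1)=0$. Integration by parts gives the first formula in \eqref{eq:left-expansion}. On $I_n$ we have
\[
H(\eta(t_n))=H(\eta(t))-(t-t_n)H'(\eta(t_n))[\dot\eta]+O(h^2),
\]
and $\int_{I_n}(t-t_n)\,dt=h^2/2$. Therefore $\EN(\eta)=\E(\eta)+hF(\eta)+O(h^2)$. Since $F(\eta)=F(\sigma)+O(h)$, the second formula follows.
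\end{proof}

\subsection{Proof of Theorem~\ref{thm:left}}

\begin{proof}[Proof of (a)]
For $\lambda>0$, define
\[
\nu(\lambda):=\inf_{\sigma\in\Xi_K}\bigl\{\lambda(\E(\sigma)-d^2)+F(\sigma)\bigr\}.
\]
We have $\E\ge d^2$, with equality on $\G\subset\Xi_K$. So $\nu$ is nondecreasing and $|\nu|\le\sup_{\Xi_K}|F|\le C$.

For each $\sigma\in\Xi_K$, minimality gives $\EN(P_N\sigma_N)\le\EN(P_N\sigma)$. By \eqref{eq:left-expansion},
\[
N(\E(\sigma_N)-d^2)+F(\sigma_N)\le\nu(N)+C/N.
\]
The definition of $\nu$ gives
\[
\tfrac N2(\E(\sigma_N)-d^2)+F(\sigma_N)\ge\nu(N/2).
\]
Subtracting and using \eqref{eq:left-expansion} again, we obtain
\begin{equation}\label{eq:increment}
\E(\gamma_N)-d^2\le\frac2N\bigl(\nu(N)-\nu(N/2)\bigr)+\frac C{N^2}.
\end{equation}
For $2^j\le N<2^{j+1}$, the right side is at most
\[
b_j:=2^{1-j}\bigl(\nu(2^{j+1})-\nu(2^{j-1})\bigr)+C4^{-j}.
\]
By telescoping, $\sum_{j\ge0}2^jb_j\le C$. Hence
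\[
\sum_{N\ge1}\sup_{M\ge N}\bigl(\E(\gamma_M)-d^2\bigr)
\le\sum_{j\ge0}2^j\sum_{i\ge j}b_i\le2\sum_{i\ge0}2^ib_i\le C.
\]
A nonnegative, nonincreasing, summable sequence is $o(N^{-1})$. Together with $d^2\le(\Len)^2\le\E$, this completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Choose a smooth positive function $a$ on $\R$ that is constant outside a compact interval and equals $1/x$ on $[\exp(-3),\exp(3)]$. Let
\begin{equation}\label{eq:flat}
g:=a(x)^2dx^2+dy^2,\qquad u(x):=\int_1^xa(s)\,ds.
\end{equation}
This metric satisfies \eqref{eq:elliptic} and every $\Hol{\alpha}$. In the coordinates $(u,y)$ it is Euclidean, and $x=\exp(u)$ for $|u|\le3$. We specify points by their coordinates $(u,y)$, while the discretization is carried out in $(x,y)$.

Put $\delta_j:=\varepsilon_{2^j}+3^{-j}$. This sequence decreases, and $\sum_j2^j\delta_j<\infty$ by Cauchy condensation. Choose $j_0$ with $4\sum_{i\ge j_0}2^i\delta_i\le1/2$. For $j\ge j_0$, define $p_j=(u_j,y_j)$ by
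\[
u_j^3=\frac12-4\sum_{i\ge j}2^i\delta_i,\qquad u_j^2+y_j^2=1+\delta_j,\qquad y_j>0.
\]
Let $p_\infty=\lim_jp_j$ and $\delta_\infty=0$. Take $X^{(0)}=\{(0,0)\}$ and $X^{(1)}=\{p_j\mid j_0\le j\le\infty\}$. The second set is compact, and $d=1$.

By Theorem~\ref{thm:rate}, $\Len(\gamma_N)\le2$ for large $N$, so $|u|\le2$ along $\gamma_N$. A polygon in this region whose increments on $I_n$ are $(\Delta u_n,\Delta y_n)$ has discrete energy
\[
N\sum_{n=0}^{N-1}\Bigl(\bigl(\exp(\Delta u_n)-1\bigr)^2+(\Delta y_n)^2\Bigr).
\]
For $\gamma_N$, Proposition~\ref{prop:speed} gives $\Delta u_n=O(h)$. The function $s\mapsto(\exp(s)-1)^2$ is convex for $s\ge-\log2$. If $(u,y)$ is the endpoint of $\gamma_N$ and $N$ is large, Jensen's inequality therefore bounds $\EN(\gamma_N)$ from below by
\[
\Lambda_N(u,y):=N^2\bigl(\exp(u/N)-1\bigr)^2+y^2=u^2+y^2+\frac{u^3}{N}+O(N^{-2}).
\]
The remainder is uniform on $X^{(1)}$. For every point of $X^{(1)}$, the value $\Lambda_N$ is attained by the polygon with equal increments. Thus the endpoint of $\gamma_N$ minimizes $\Lambda_N$ over $X^{(1)}$.

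Let $2^j\le N<2^{j+1}$ with $j$ large. For $j<i\le\infty$ we have $u_i^3-u_j^3\ge4\cdot2^j\delta_j$, and hence
\[
\Lambda_N(p_i)-\Lambda_N(p_j)\ge-\delta_j+\frac{4\cdot2^j\delta_j}{N}-\frac C{N^2}\ge\delta_j-C4^{-j}>0.
\]
So $\gamma_N$ ends at some $p_i$ with $i\le j$. We conclude that
\[
\Len(\gamma_N)^2-1\ge\delta_i\ge\delta_j\ge\varepsilon_{2^j}\ge\varepsilon_N.\qedhere
\]
\end{proof}

\begin{remark}
The slow rates in (b) require degeneracy. Assume $\Hol{2}$, and suppose that $\G=\{\gamma\}$ and $\E(\sigma)-d^2\ge c\|\sigma-\gamma\|_{W^{1,2}}^2$ on $\Xi_K$ for some $c>0$. The functional $F$ is Lipschitz on $\Xi_K$ for this norm, so $\nu(\lambda)=F(\gamma)+O(1/\lambda)$. Then \eqref{eq:increment} gives $\E(\gamma_N)-d^2=O(N^{-2})$. Compare the path estimate under quadratic growth in \cite[Theorem 4.8]{Jin}.
\end{remark}

\section{Leading term of the length error}\label{sec:length}

In this section, we prove Theorem~\ref{thm:length}. For $\sigma\in\Xi$, let $S_\sigma:=g_\sigma(\dot\sigma,\dot\sigma)^{1/2}$ be its speed. Expanding the square gives
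\begin{equation}\label{eq:speed}
\E(\sigma)-d^2=\|S_\sigma-d\|_{L^2}^2+2d\bigl(\Len(\sigma)-d\bigr).
\end{equation}
Both terms on the right are nonnegative.

\begin{proof}[Proof of Theorem~\ref{thm:length}]
We work along the given subsequence, with the reduction and the notation of Section~\ref{sec:energy} for $\sigma_N=\gamma_N$. Write $S_N$ and $\hat S_N$ for the speeds of $\gamma_N$ and of the broken geodesic $\hat\gamma_N$. By \eqref{eq:Z} and \eqref{eq:speed},
\[
\|z_N\|_{L^2}=o(h^k),\qquad\|\hat S_N-d\|_{L^2}=o(h^k).
\]
On each cell, $z_N$ is a polynomial of degree less than $k$ and $\hat S_N$ is constant. So \eqref{eq:inverse} shows that $z_N\to0$ and $\hat S_N\to d$ uniformly. By \eqref{eq:y}, it follows that $\dot e_N\to0$ and $S_N\to d$ uniformly, and that
\begin{equation}\label{eq:e}
\dot e_N=-h^k\pi(N\,\cdot)\gamma^{(k+1)}+o(h^k)\quad\text{in }L^2.
\end{equation}
Expanding $S_N^2-\hat S_N^2$, we have
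\[
S_N-\hat S_N=\frac{2H(\hat\gamma_N)\dot{\hat\gamma}_N\cdot\dot e_N+O(|e_N|+|\dot e_N|^2)}{S_N+\hat S_N}.
\]
The remainder has $L^2$ norm at most $C(h+\|\dot e_N\|_{L^\infty})\|\dot e_N\|_{L^2}=o(h^k)$. The vectors $H(\hat\gamma_N)\dot{\hat\gamma}_N$ are uniformly bounded and converge to $H(\gamma)\dot\gamma$ in $L^2$. The main term in \eqref{eq:e} is uniformly $O(h^k)$. Therefore
\[
S_N-d=-\frac{h^k}{d}\,\pi(N\,\cdot)\,g_\gamma(\dot\gamma,\gamma^{(k+1)})+o(h^k)\quad\text{in }L^2.
\]
Combining this with \eqref{eq:average}, \eqref{eq:speed} and Theorem~\ref{thm:energy}, we obtain
\[
2d\,N^{2k}\bigl(\Len(\gamma_N)-d\bigr)\longrightarrow
\kappa_k\int_0^1\Bigl(g_\gamma(\gamma^{(k+1)},\gamma^{(k+1)})-\frac{g_\gamma(\dot\gamma,\gamma^{(k+1)})^2}{d^2}\Bigr)dt.
\]
Since $g_\gamma(\dot\gamma,\dot\gamma)=d^2$, the integrand equals $g_\gamma(\gamma^{(k+1)}_\perp,\gamma^{(k+1)}_\perp)$. The theorem follows because $\Len(\gamma_N)+d\to2d$.
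\end{proof}

\begin{remark}\label{rem:positive}
Take the metric \eqref{eq:flat} and the endpoints $(1,0)$ and $(\exp(1),1)$ in the coordinates $(x,y)$. The unique minimal geodesic is $\gamma(t)=(\exp(t),t)$, and $d^2=2$. The vector $\gamma^{(k+1)}=(\exp(t),0)$ has squared $g$-norm $1$, and its normal component has squared $g$-norm $1/2$. For every rule with $q=2k$, Theorems~\ref{thm:energy} and~\ref{thm:length} give
\[
\E(\gamma_N)-d^2\sim\kappa_kN^{-2k},\qquad\Len(\gamma_N)^2-d^2\sim\tfrac12\kappa_kN^{-2k}.
\]
Together with Theorems~\ref{thm:lower} and~\ref{thm:left}(b), this shows that the exponent for the excess energy and squared length in Theorem~\ref{thm:rate} is optimal for every $\alpha>0$, for all Gauss rules and for the left-endpoint rule. We do not claim this for rules of order exactly $2k-1$ when $k\ge2$ and $\alpha>2k-1$. The examples in Theorems~\ref{thm:lower} and~\ref{thm:left}(b) use infinite endpoint sets, and we have not constructed analogues with both endpoints fixed.
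\end{remark}

\end{document}
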